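\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Pl{\P_{\mathrm{l}}}
\def\Pu{\P_{\mathrm{u}}}
\def\nl{n_{\mathrm{l}}}
\def\nun{n_{\mathrm{u}}}
\def\Xu{X^{\mathrm{u}}}
\def\tX{\tilde{X}}
\def\tY{\tilde{Y}}
\def\Cssl{\hat{C}^{\mathrm{ssl}}}
\def\Cl{\hat{C}^{\mathrm{l}}}
\def\Risk{\mathcal{R}}
\def\ind{\mathbf{1}}

\title{Counting Votes: A Short Proof of the SemiFL Risk Bound\\ for Strong Data Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong data augmentation lets a classifier learn from distorted copies of confidently pseudo-labeled data. In their work on SemiFL, Diao, Ding, and Tarokh bounded the risk of a kernel classifier trained in this way. Their proof controls a regression estimate through several decompositions and four applications of exponential inequalities. We give a self-contained proof that applies Chebyshev's inequality once, to a sum of independent votes. It recovers their bound for the same classifier and tuning, dispenses with one of their restrictions on the exponents, and gives a faster rate after retuning. Both proofs need four conventions that the printed assumptions leave out. We state these and show by example that the bound is false without any one of them.
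\end{abstract}

\section{Introduction}

Labels are often expensive, while unlabeled data are plentiful. A common approach to Semi-Supervised Learning (SSL) keeps the unlabeled points on which an initial model is confident, distorts them heavily, and trains on the distorted points with the predicted labels~\cite{fixmatch}. Diao, Ding, and Tarokh~\cite{semifl} built their federated method SemiFL on this approach. Their main theorem explains its success: if the augmented data cover the test distribution well enough, the excess risk decays polynomially in the number of unlabeled points.

The proof in~\cite{semifl} first shows that the conditional class probability is estimated accurately. The estimate is a ratio of two random sums over a dataset of random size, and each source of randomness is treated separately. A classifier, however, only has to pick the right class. This raises a question: \textit{Can the risk bound be proved without analyzing the regression estimate at all?}

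We show that it can. Our contributions are as follows.
\begin{itemize}
\item We prove Theorem~1 of~\cite{semifl}, including its comparison with supervised learning, from the mean and variance of a single sum. The only outside tool is Chebyshev's inequality.
\item The same calculation gives more. The first half of Assumption (A7) of~\cite{semifl} is unnecessary, and $\alpha+3$ in the rate improves to $\alpha+2$ when the initial model is accurate enough.
\item We identify four places where the original proof uses more than the printed assumptions say. Read literally, the theorem fails at each of them. We prove it with these omissions supplied and with no other added hypothesis.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} describes the argument and states the result informally, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:theory} contains the assumptions, the precise theorem, and the complete proof (Subsection~\ref{sub:proof}). Appendix~\ref{app:examples} contains the counterexamples, which the proof does not use.

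\section{Related Work}\label{sec:related}

\textbf{Semi-Supervised Learning} \,
FixMatch~\cite{fixmatch} combines confidence thresholding with strong augmentation. Wei et al.~\cite{wei} study self-training under an expansion assumption, and Oberman~\cite{oberman} obtains fast rates by regularizing over an augmentation graph. These analyses concern other learning rules. The only previous proof of the SemiFL bound that we know of is the original one~\cite{semifl}.

\medskip\noindent
\textbf{Plug-in Classification} \,
The original proof adapts Kohler and Krzy\.zak~\cite{kk}, whose supervised rate is $n^{-q(\alpha+1)/\{q(\alpha+3)+d\}}$. Audibert and Tsybakov~\cite{at} show that the minimax rate without a density lower bound has $\alpha+2$ in place of $\alpha+3$. Our ingredients are classical. Splitting the risk at a margin level appears in~\cite[Eq.~(1.8)]{at}. The majority-vote form of the box-kernel rule is in~\cite{dgl}. The covering argument is that of~\cite[Eq.~(5.1)]{gkkw} and is also used in~\cite{semifl}. D\"oring et al.~\cite{dgw} and Cs\'aji et al.~\cite{csaji} analyze kernel and partitioning rules, respectively, by normal approximation, and the latter work directly with signed sums of labels. What we add is the observation that two moments of such a sum suffice, and that they also account for selection and pseudo-labeling.

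\medskip\noindent
\textbf{Covariate Shift} \,
Kpotufe and Martinet~\cite{km} compare source and target probabilities of balls, much as Assumption (A3) does. Their minimax rate for correctly labeled source data, attained by nearest neighbors, has the form of our improved rate when their transfer exponent equals $q\rho$. Pathak et al.~\cite{pmw} analyze kernel regression through an integral of inverse ball probabilities like the one in (\ref{eq:cover}).

\section{Method}\label{sec:method}

\subsection{Problem}
We have $\nl$ labeled points, $\nun$ unlabeled points, and an initial model. An unlabeled point is accepted if its predicted class probability is within $\delta$ of zero or one. It is then pseudo-labeled and strongly augmented. The classifier $\Cssl$ averages the labels of the labeled and augmented points within distance $h$ of a test point and compares the average with $1/2$. The goal is to bound its excess risk $\Risk(\Cssl)$.

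\subsection{Theoretical Analysis by Counting Votes}
Fix a test point. Give each of the original $\nl+\nun$ observations a vote: $+1$ if it supports the Bayes decision, $-1$ if it opposes it, and $0$ if it is rejected or lands outside the window. The number of votes is then deterministic and the votes are independent. An error requires a nonpositive total, an event that already includes an empty window.

Suppose that the window contains $N$ training points on average, and that the class probability at the test point is at distance $\gamma$ from $1/2$. Once $\gamma$ exceeds twice the bias from smoothing and pseudo-labeling, the total has mean at least $\gamma N$ and variance at most $N$. The error probability is therefore at most $1/(\gamma^2N)$. Integration gives the following result, stated precisely in Subsection~\ref{sub:main}.

\begin{theorem}[informal]\label{thm:main}
Let $d$ be the dimension, and let $q$, $\alpha$, and $\rho$ be the smoothness, margin, and transmission exponents. Under the assumptions of Subsection~\ref{sub:assume} and the tuning of~\cite{semifl},
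\[
\Risk(\Cssl)\le C\,\nun^{-q(\alpha+1)/\{q(\alpha+3+\rho)+d\}} .
\]
If $\nl\asymp\nun^{\zeta}$ with $0<\zeta<\frac{q(\alpha+3)+d}{q(\alpha+3+\rho)+d}$, this is of smaller order than the corresponding supervised bound.
\end{theorem}

Table~\ref{tab:compare} compares the two proofs.

\begin{table}[htb]
\centering
\caption{The original proof and the present proof.}\label{tab:compare}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
 & Proof in~\cite{semifl} & This paper\\ \midrule
Object analyzed & Kernel ratio and an auxiliary ratio & One sum\\
Label noise & Hoeffding's inequality & Chebyshev's inequality\\
Pseudo-label noise & Hoeffding's inequality & No separate step\\
Number of points in a window & Bernstein's inequality & No separate step\\
Number of accepted points & Hoeffding's inequality & No separate step\\
Empty windows & Separate exponential bound & No separate step\\
Covering argument & Twice & Once\\
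Terms in the final bound & Five & Two\\ \bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
The SemiFL risk bound follows from one second-moment estimate when rejected observations are counted as zero votes. The transmission assumptions serve only to bound the bias of a pseudo-label and the expected number of points in a window. As in~\cite{semifl}, the result is an upper bound for one round of pseudo-labeling with a box kernel. We do not claim a matching lower bound.

\newpage
\appendix
\centerline{\LARGE Appendix}

\section{Theoretical Analysis of Strong Data Augmentation}\label{app:theory}

\subsection{Background of Classification}
Let $m:\mathbb{R}^d\to[0,1]$ be measurable. A labeled pair or a test pair $(X,Y)$ has $X\sim\Pl$, $Y\in\{0,1\}$, and $\E(Y\mid X)=m(X)$. Write $C^*(x)=\ind\{m(x)>1/2\}$ for the Bayes classifier and $\gamma(x)=|m(x)-1/2|$ for the margin. Disagreeing with $C^*$ at $x$ raises the conditional error probability by $2\gamma(x)$. Hence a classifier $\hat C$ trained independently of the test pair has excess risk
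\begin{equation}\label{eq:risk}
\Risk(\hat C)=\P(\hat C(X)\ne Y)-\P(C^*(X)\ne Y)=\int 2\gamma(x)\,\P\bigl(\hat C(x)\ne C^*(x)\bigr)\,d\Pl(x).
\end{equation}
Let $B_{x,h}$ be the closed Euclidean ball with center $x$ and radius $h$. The box-kernel Nadaraya--Watson estimate $\hat m(x)$ is the average training label in $B_{x,h}$, or zero if the ball contains no training point. The \emph{kernel classifier} is $\ind\{\hat m(x)>1/2\}$.

\subsection{Background of Semi-Supervised Learning}
We observe $\nl\ge0$ labeled pairs and $\nun$ unlabeled points with law $\Pu$, all independent. An initial estimate $\hat m_0$ of $m$ comes from $n_0$ further, independent labeled pairs. We condition on it throughout. Define the estimated and true high-confidence regions
\[
A_\delta=\{x:\min(\hat m_0(x),1-\hat m_0(x))\le\delta\},\qquad
A^*_\delta=\{x:\min(m(x),1-m(x))\le\delta\}.
\]
The procedure of~\cite{semifl} has three steps.
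\begin{itemize}
\item \textit{Step 1}. Accept an unlabeled point $\Xu$ if $\Xu\in A_\delta$.
\item \textit{Step 2}. For each accepted point, set $\hat Y=\ind\{\hat m_0(\Xu)>1/2\}$ and draw a strong augmentation $\tX$, independently across points.
\item \textit{Step 3}. Let $\Cssl$ be the kernel classifier trained on the labeled pairs and the pairs $(\tX,\hat Y)$.
\end{itemize}
The unobserved true label of $\tX$ is $\tY$. We write $\P_\delta$ and $\E_\delta$ for probability and expectation given $\Xu\in A_\delta$. The kernel classifier trained on the $\nl$ labeled pairs alone is $\Cl$.

\subsection{Assumptions}\label{sub:assume}
We keep the numbering of~\cite{semifl} and merge its smallness thresholds for $\delta$ into one constant $\delta_0\in(0,1/2)$. All constants are positive, except that $v\ge0$. No constant, including those implicit in $\lesssim$ and $\asymp$, depends on the sample sizes or on the realization of $\hat m_0$. Put
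\[
\rho=s+v,\qquad \varepsilon=c_8n_0^{-r},\qquad a_k=\nun^{-q/\{q(\alpha+k+\rho)+d\}}\quad(k=2,3).
\]
Assumptions (A2) and (A3) are needed only at the threshold $\delta\le\delta_0$ used in Step~1.
\begin{itemize}
\item[(A1)] $\Pu(A^*_u)\ge c_1u^s$ for $0<u\le\delta_0$.
\item[(A2)] $\E_\delta(\tY\mid\tX,\Xu)=m(\Xu)$ and $\E_\delta(\tY\mid\tX)=m(\tX)$.
\item[(A3)] $\P_\delta(\tX\in B)\ge c_2\delta^v\,\Pl(B)$ for every ball $B$ of radius at most a constant $h_0$.
\item[(A4)] $\Pl([0,1]^d)=1$, and $\Pl(\gamma\le t)\le c_6t^\alpha$ for all $t>0$.
\item[(A5)] $|m(x)-m(x')|\le c_7\|x-x'\|^q$ for $x\in[0,1]^d$ and $x'$ in $[0,1]^d$ or in the range of $\tX$.
\item[(A6)] $|\hat m_0-m|\le\varepsilon$ on $A_{\delta_0}\cup A^*_{\delta_0}$.
\item[(A7)] $qs/\{q(\alpha+3+\rho)+d\}<1/2$, and $n_0$ grows with $\nun$ so that $\varepsilon/a_3\to0$.
\end{itemize}
Four of these statements include a convention that is absent from the printed assumptions of~\cite{semifl} but needed by the proof there. Appendix~\ref{app:examples} shows that none can be omitted.

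\smallskip
\textit{Explanation of (A2)}: The identity $\E(\tY\mid\tX)=m(\tX)$ is part of the model in~\cite{semifl}. We read it as a statement about accepted points, the only ones that are augmented. The original proof does the same when it computes $\E(\hat Y\mid\tX)$ for the augmented dataset.

\smallskip
\textit{Explanation of (A3)}: The printed condition concerns balls with $\Pl(B)\le c_4$, but the original proof applies it to every window $B_{x,h}$. The printed form implies ours unless $\Pl$ has an atom of mass at least $c_4$. Indeed, by compactness, the centers of arbitrarily small balls of mass above $c_4$ would accumulate at such an atom.

\smallskip
\textit{Explanation of (A5)}: The printed condition concerns the cube, but the original bias bound applies it to all training points. The two forms coincide if augmentation stays in the cube.

\smallskip
\textit{Explanation of (A6)}: The printed condition concerns only the region where $\hat m_0$ is confident. The original proof also uses $\Pu(A_\delta)\ge c_1(\delta-\varepsilon)^s$. This follows from accuracy where $m$ is confident, but not from the printed condition. We use accuracy on $A^*_{\delta_0}$ only to obtain a weaker form of that same inequality.

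\subsection{Main result}\label{sub:main}

\textbf{Theorem~\ref{thm:main}}: \textit{Assume (A1)--(A6). Let $\nl\ge0$ be arbitrary, and train $\Cssl$ with $h^q\asymp\delta$.}
\begin{itemize}
\item[(a)] \textit{If $\delta\ge\max\{2\varepsilon,a_2\}$, then $\Risk(\Cssl)\lesssim\delta^{\alpha+1}$.}
\item[(b)] \textit{If $\varepsilon/a_3\to0$, in particular under (A7), then $\delta\asymp a_3$ gives}
\begin{equation}\label{eq:main}
\Risk(\Cssl)\lesssim\nun^{-q(\alpha+1)/\{q(\alpha+3+v+s)+d\}} .
\end{equation}
\item[(c)] \textit{For $k\in\{2,3\}$ and $\nl\ge1$, the classifier $\Cl$ with bandwidth $\nl^{-1/\{q(\alpha+k)+d\}}$ satisfies}
\begin{equation}\label{eq:sup}
\Risk(\Cl)\lesssim\nl^{-q(\alpha+1)/\{q(\alpha+k)+d\}} .
\end{equation}
\textit{If $\nl\asymp\nun^\zeta$ with $\zeta\in(0,1)$, the bound (\ref{eq:main}) is of smaller order than the bound (\ref{eq:sup}) for $k=3$ exactly when}
\begin{equation}\label{eq:region}
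\zeta<\frac{q(\alpha+3)+d}{q(\alpha+3+\rho)+d}.
\end{equation}
\end{itemize}

\textit{Explanation of Theorem~\ref{thm:main}}: Part (b), together with part (c) for $k=3$, is the theorem of~\cite{semifl}, with the tuning chosen there. Part (a) is stronger. Under (A7), the threshold $\delta=\max\{2\varepsilon,a_2\}$ is $o(a_3)$, so it gives a bound of strictly smaller order than (\ref{eq:main}). If $\varepsilon\lesssim a_2$, that bound is $\nun^{-q(\alpha+1)/\{q(\alpha+2+\rho)+d\}}$. The gain comes from keeping the weight $2\gamma(x)$ in (\ref{eq:risk}), which the original proof replaces by one away from the decision boundary.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:proof}

The plan is to record what the assumptions say about the training data, bound the error at one test point, and integrate. We begin with (a). Since $\Risk\le1$ and $h^q\asymp\delta$, we may assume $\delta\le\delta_0$ and $h\le h_0$.

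\medskip\noindent
\textbf{The training data} \,
Since $\varepsilon\le\delta/2$, (A6) gives $A^*_{\delta/2}\subseteq A_\delta$, so $\Pu(A_\delta)\ge c_1(\delta/2)^s$ by (A1). By (A3), the expected number $N(x)$ of training points in $B_{x,h}$ satisfies
\begin{equation}\label{eq:count}
N(x)\ge\tilde n\,\Pl(B_{x,h}),\qquad\text{where }\tilde n=\nl+2^{-s}c_1c_2\,\delta^{\rho}\,\nun .
\end{equation}
An accepted point has either $\hat m_0\le\delta$ and $\hat Y=0$, or $\hat m_0\ge1-\delta$ and $\hat Y=1$. In both cases (A6) gives $|\hat Y-m(\Xu)|\le\delta+\varepsilon\le2\delta$. By (A2) and the tower property, $\E_\delta(m(\Xu)\mid\tX)=m(\tX)$. Hence
\begin{equation}\label{eq:bias}
|\E_\delta(\hat Y\mid\tX)-m(\tX)|\le2\delta .
\end{equation}

\medskip\noindent
\textbf{One test point} \,
Let $t=2(c_7h^q+2\delta)$, and fix $x\in[0,1]^d$ with $\gamma=\gamma(x)>t$. For each of the $\nl+\nun$ observations, let $V_i=1$ if it produces a training point in $B_{x,h}$ with label $C^*(x)$. Let $V_i=-1$ if it produces one with the other label, and $V_i=0$ otherwise. The $V_i$ are independent, and $\sum_i\P(V_i\ne0)=N(x)$.

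Given $V_i\ne0$, the training label has mean within $c_7h^q+2\delta=t/2$ of $m(x)$, by (A5) and, for a pseudo-label, (\ref{eq:bias}). It therefore equals $C^*(x)$ with conditional probability at least $1/2+\gamma-t/2\ge(1+\gamma)/2$. Thus
\[
\E V_i\ge\gamma\,\P(V_i\ne0),\qquad \operatorname{Var}V_i\le\E V_i^2=\P(V_i\ne0).
\]
The classifier outputs $C^*(x)$ whenever $S=\sum_iV_i$ is positive. If $N(x)>0$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\P\bigl(\Cssl(x)\ne C^*(x)\bigr)\le\P(S\le0)\le\frac{\operatorname{Var}S}{(\E S)^2}\le\frac{1}{\gamma(x)^2N(x)} .
\end{equation}
With $1/0=\infty$, the final bound also holds when $N(x)=0$.

\medskip\noindent
\textbf{Integration} \,
Partition $[0,1]^d$ into $M=\lceil\sqrt d/h\rceil^d$ cubes $Q$ of diameter at most $h$. Since $Q\subseteq B_{x,h}$ for $x\in Q$,
\begin{equation}\label{eq:cover}
\int\frac{d\Pl(x)}{\Pl(B_{x,h})}\le\sum_{Q:\,\Pl(Q)>0}\frac{\Pl(Q)}{\Pl(Q)}\le M .
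\end{equation}
In (\ref{eq:risk}), use (A4) on $\{\gamma\le t\}$, and use (\ref{eq:cheb}), (\ref{eq:count}), and (\ref{eq:cover}) on $\{\gamma>t\}$. This yields
\begin{equation}\label{eq:two}
\Risk(\Cssl)\le2t\,\Pl(\gamma\le t)+\int_{\gamma>t}\frac{2\,d\Pl(x)}{\gamma(x)N(x)}\le2c_6t^{\alpha+1}+\frac{2M}{t\,\tilde n}.
\end{equation}

\medskip\noindent
\textbf{The rates} \,
We have $t\asymp\delta$, $M\lesssim\delta^{-d/q}$, and $\tilde n\gtrsim\delta^\rho\nun$. Therefore
\[
\Risk(\Cssl)\lesssim\delta^{\alpha+1}+\frac{1}{\nun\,\delta^{1+\rho+d/q}}
=\delta^{\alpha+1}\Bigl\{1+(a_2/\delta)^{\alpha+2+\rho+d/q}\Bigr\}\le2\delta^{\alpha+1},
\]
which is (a). In (b), both $\varepsilon$ and $a_2$ are $o(a_3)$, so (a) applies to $\delta\asymp a_3$ for all large $\nun$. The finitely many remaining values are absorbed into the constant.

For (c), run the same argument with no unlabeled data. There are no pseudo-labels, so (\ref{eq:two}) holds for $\Cl$ with $t=2c_7h^q$ and $\tilde n=\nl$. At the stated bandwidth $h\le1$,
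\[
\Risk(\Cl)\lesssim h^{q(\alpha+1)}+\frac{1}{\nl h^{q+d}}=h^{q(\alpha+1)}+h^{q(\alpha+k-1)}\le2h^{q(\alpha+1)},
\]
which is (\ref{eq:sup}). For $\nl\asymp\nun^\zeta$ and $k=3$, the ratio of the bound (\ref{eq:main}) to the bound (\ref{eq:sup}) tends to zero exactly when $\zeta/\{q(\alpha+3)+d\}<1/\{q(\alpha+3+\rho)+d\}$. This is (\ref{eq:region}). \hfill$\square$

\section{Necessity of the Four Conventions}\label{app:examples}

Each example below satisfies the printed assumptions of~\cite{semifl} and three of the four conventions, yet violates (\ref{eq:main}) for every choice of $h$ and $\delta$. Throughout,
\[
d=q=\alpha=s=r=1,\qquad v=0,\qquad \nl=0,\qquad \nun=n,\qquad n_0=\lceil\sqrt n\rceil .
\]
The case $\nl=0$ is explicitly allowed in~\cite{semifl}. Assumption (A7) holds, and the claimed rate is $n^{-1/3}$. The cutoffs $c_3$, $c_4$, and $\Delta$ in the printed (A2), (A3), and (A6) are all taken to be $1/4$. Thus the printed (A2) and (A6) concern only $A_{1/4}$.

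\medskip\noindent
\textbf{(A2) without conditioning on acceptance} \,
Let $m(x)=\hat m_0(x)=x$ on $[0,1]$, and let $\Pl$ be uniform on $[2/3,3/4]$. Let $\Xu=0$ with probability $1/4$ and $\Xu=1/3$ otherwise. Draw $\tX\sim\Pl$ independently of $\Xu$. Set $\tY=0$ if $\Xu=0$, and otherwise let $\tY$ be Bernoulli with mean $4\tX/3$. Then $\E(\tY\mid\tX)=m(\tX)$ unconditionally, and $\E(\tY\mid\tX,\Xu)=m(\Xu)$ when $\Xu\in A_{1/4}$. Every pseudo-label is zero, so $\Cssl\equiv0$ and the risk is $5/12$.

\medskip\noindent
\textbf{(A3) only for balls of small mass} \,
Let $m(x)=\hat m_0(x)=\min\{1,\max\{0,3x-1\}\}$. Let $\Pu$ be uniform on $[0,1/3]$, and let $\tX=\Xu$. Take $\Pl$ to be the equal mixture of $\Pu$ and a point mass at $1$. A ball with $\Pl(B)\le1/4$ misses the atom, so $\P_\delta(\tX\in B)=2\Pl(B)$. Again $\Cssl\equiv0$, and the risk is $1/2$.

\medskip\noindent
\textbf{(A5) only on the cube} \,
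Let $m(x)=\hat m_0(x)=\ind\{x\ge0\}$, which is constant on $[0,1]$. Let $\Pl$ have distribution function $F(u)=\min\{u,1\}^{1/4}$ for $u\ge0$. Obtain $\Xu$ by drawing from $\Pl$ and independently flipping the sign with probability $2/3$. Set $\tX=\Xu$. Every point is accepted, and (A3) holds with $c_2=1/3$.

For $0\le x\le h/2$, an observation falls in $B_{x,h}$ with label one with probability at most $F(3h/2)/3$. It does so with label zero with probability at least $2F(h/2)/3$, which is larger. Hence $\Cssl(x)=0$ with probability at least $1/2$, and the risk is at least $F(h/2)/2$. For $h\ge1/n$ this is at least $(2n)^{-1/4}/2$.

For $h<1/n$ and $n\ge4$, note that $\Pu$ has density at most $1/3$ on $[1/4,\infty)$. A window centered in $[1/2,1]$ is then empty with probability at least $1-2nh/3\ge1/3$, so the risk is at least $(1-2^{-1/4})/3$. In both cases the risk is $\gtrsim n^{-1/4}$.

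\medskip\noindent
\textbf{(A6) only where $\hat m_0$ is confident} \,
Let $m\equiv1$ and $\tY=1$. Let $\Pl=\Pu$ be uniform on $[0,1]$, and draw $\tX\sim\Pl$ independently of $\Xu$. Set $\hat m_0=1$ on $[0,2^{-n_0}]$ and $\hat m_0=1/3$ elsewhere, so that $\hat m_0$ is exact on $A_{1/4}$. With probability at least $1-n2^{-n_0}$, no pseudo-label equals one and $\Cssl\equiv0$. The risk therefore tends to one.

\end{document}
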